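# Model-Shared Boosting with a Number of Base Models Sublinear in the Number of Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boosting every label of a multi-label problem separately costs a number of base models proportional to the number of labels $L$. Model-shared subspace boosting (MSSBoost), due to Yan, Tešić and Smith, was designed to avoid this cost. However, its convergence theorem allows $O(N^2L^4/(\lambda^2\varepsilon^2))$ base models for $N$ examples, edge $\lambda$ and average logistic loss $\varepsilon$. In this paper, we prove that sharing saves base models even when the labels are unrelated, provided that the combination weights are refitted. For arbitrary base models, the refitted algorithm uses $O(L\lambda^{-2}\log(1/\varepsilon))$ of them. For base models of fixed VC dimension $d$, it uses

$$\min\left\{L\lambda^{-2d/(d+1)},\ \left(\frac{L}{\lambda^2\varepsilon}\right)^{d/(d+1)},\ (\lambda\varepsilon)^{-d}\right\}$$

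up to factors polylogarithmic in $1/\lambda$ and $1/\varepsilon$. We prove a matching lower bound for every linear ensemble. For fixed $d$ and small fixed $\varepsilon$, the two bounds agree up to a constant factor.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Multi-label classification, boosting, model sharing, VC dimension

## 1. INTRODUCTION

A multi-label classifier decides, for each of $L$ labels, whether the label applies to an input. Annotation systems may have thousands of labels, and much of their cost lies in training and evaluating base models. It is therefore important to know how the number of base models must grow with $L$.

Yan, Tešić and Smith [22] proposed to let all labels use one collection of base models, with separate combination weights for each label. Their algorithm, MSSBoost, saves base models in experiments, and they attribute this to redundancy among the labels. Their main theorem does not show the saving, since its bound grows as $L^4$. Running AdaBoost on each label gives a bound linear in $L$. To our knowledge, earlier analyses that obtain a gain from sharing assume related labels or a stronger weak learner.

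There is a second source of redundancy, which lies in the base models themselves. A class of bounded capacity contains only a limited number of models that are far apart. Once the ensemble is large, a new model $h$ is usually close to an old model $h'$, possibly trained for an unrelated label. After the weights have been refitted, $h'$ has no edge left, so the whole edge of $h$ is carried by the small difference $h-h'$. A long step along this difference is safe, and it reduces the loss far more than an ordinary boosting step.

In this paper, we turn this observation into matching upper and lower bounds. Let the base models have VC dimension $d$, and write $\theta=d/(d+1)$. Up to logarithmic factors that involve neither $L$ nor $N$, the worst-case number of base models is as follows.

| Number of labels | Base models necessary and sufficient |
|---|---|
| $L\le\varepsilon^{-d}$ | $L\lambda^{-2\theta}$ |
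| $\varepsilon^{-d}\le L\le\varepsilon^{-d}\lambda^{1-d}$ | $(L/(\lambda^2\varepsilon))^{\theta}$ |
| $L\ge\varepsilon^{-d}\lambda^{1-d}$ | $(\lambda\varepsilon)^{-d}$ |

The first row needs no sharing, and the last row is the size of a fine cover of the class. Our main contributions are the sublinear upper bound in the middle row and a lower bound that holds across all three rows.

Section 2 fixes the notation, and Section 3 recalls the existing guarantees. Section 4 gives the algorithm and its analysis. Section 5 discusses earlier work, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. PRELIMINARIES

We identify a function with its values on the $N$ training examples and write $E$ for the average over them. Label $l$ is a vector $y_l\in\{-1,1\}^N$. Base models take values in $[-1,1]$. An *ensemble* of size $T$ consists of base models $h^1,\dots,h^T$ and decision functions $F_l=\sum_t\alpha_l^th^t$ with real weights. The loss of label $l$ is

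$$C_l(F)=E\,\ell(y_lF),\qquad \ell(z)=\ln(1+e^{-z}).$$

Its training error is the fraction of examples with $\mathrm{sign}(F)\ne y_l$, where $\mathrm{sign}(0)=1$. Throughout, $0<\lambda\le1$ and $0<\varepsilon<\ln2$.

DEFINITION 1. *A model $h$ has edge $\lambda$ on label $l$ under weights $w\ge0$ if $|E[wy_lh]|\ge\lambda E[w]$.*

This is condition (3) of [22], except that we also accept a negative correlation.

DEFINITION 2. *Let $A\ge2$ and $d\ge1$. A class is $(A,d)$-simple if, for every distribution $\nu$ on the examples and every $0<\delta\le A$, each subset with pairwise distances $E_\nu|h-h'|\ge\delta$ has at most $(A/\delta)^d$ members.*

Haussler [10] proved that for $\delta\le2$, such a subset of a $[-1,1]$-valued class of pseudo-dimension at most $d$ has at most $e(d+1)(4e/\delta)^d$ members. Hence every such class is $(60,d)$-simple, including every binary class of VC dimension at most $d$. Decision stumps on $M$ features form $2M$ nested chains, so they are $(8M,1)$-simple.

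Let $\psi(u)=-u\ln u-(1-u)\ln(1-u)$, and let $\mathrm{kl}(u,w)$ be the relative entropy between Bernoulli distributions. We use the standard inequalities

$$\mathrm{kl}(u,w)\ge2(u-w)^2,\qquad \mathrm{kl}(u,w)\ge(\sqrt u-\sqrt w)^2.\tag{1}$$

Define $\eta\in(0,1/2)$ by $\psi(\eta)=\varepsilon$, and put $B=2\ln(e/\varepsilon)$. Then

$$\eta\le\varepsilon\le B\eta.\tag{2}$$

The first inequality follows from the concavity of $\psi$. For the second, let $x=\varepsilon/\eta$. Since $\psi(\eta)\le\eta\ln(e/\eta)$, we have $x\le\ln(e/\varepsilon)+\ln x\le B/2+x/2$.

## 3. MSSBOOST AND PER-LABEL BOOSTING

MSSBoost keeps a pool with one candidate model per label. In each round it adds one candidate to all decision functions, with weights chosen to minimize the joint loss $N\sum_lC_l(F_l)$. Earlier weights stay fixed.

Theorem 3 of [22] assumes that each candidate has edge $\lambda$ on its own label under the current weights $1/(1+e^{y_lF_l})$. It concludes that the joint loss is at most $S_0L$ after $2N^4L^4/(\lambda^2S_0^2)$ rounds. With $\varepsilon=S_0/N$, this is

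$$T=\frac{2N^2L^4}{\lambda^2\varepsilon^2}.$$

A stronger baseline ignores sharing. The exponential loss dominates the logistic loss, so AdaBoost [9] run on each label reaches the same target with

$$T=O\big(L\lambda^{-2}\log(1/\varepsilon)\big).\tag{3}$$

This is the best published general bound that we know for linear ensembles under label-wise weak learnability. The next section recovers (3) for arbitrary base models and improves on it for simple classes.

## 4. CORRECTIVE MODEL-SHARED BOOSTING

### 4.1 Model Description

Before a label requests a new base model, it refits its weights on all models in the ensemble, including those trained for other labels. The refit minimizes the logistic loss with an offset $\rho\in\mathbb R$. The objective and the corresponding example weights are

$$G_l(F,\rho)=E\,\ell(y_lF-\rho)-\eta\rho,\qquad w_{F,\rho}=\frac1{1+e^{y_lF-\rho}}.$$

The offset only saves a logarithm. Theorem 2 removes it and uses exactly the loss and example weights of [22].

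**Algorithm 1** Corrective model-shared boosting.

1. Set $V=\{0\}$, $\tau=\lambda^2\eta^2/8$ and $\beta=\ln((1-\eta)/\eta)$. Mark all labels as open.
2. While some label is open:
   - (a) Choose any open label $l$.
   - (b) Find $F\in V$ and $\rho$ with $G_l(F,\rho)\le0$ or $G_l(F,\rho)\le\inf_{V\times\mathbb R}G_l+\tau$.
   - (c) If $G_l(F,\rho)\le0$, set $F_l=\beta F/\rho$ and close $l$.
   - (d) Otherwise, obtain a base model $h$ for label $l$ under the weights $w_{F,\rho}$, and replace $V$ by the span of $V$ and $h$.
3. Output $F_1,\dots,F_L$.

**Remark:** The rule in step (a) is arbitrary. It may select greedily from a pool, as MSSBoost does, or finish the labels one after another as they arrive. The algorithm does not use $A$ or $d$, and it uses $\lambda$ only to set the tolerance.

### 4.2 Computation of the Combination Weights

Step (b) is a convex problem. It has a solution whether or not the infimum is finite or attained. We first check the closing rule.

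PROPOSITION 1. *When label $l$ is closed, $\rho>0$, $C_l(F_l)\le\varepsilon$, and the training error of $F_l$ is at most $\eta$.*

PROOF: We have $0<E\ell(y_lF-\rho)\le\eta\rho$, so $\rho>0$. Since $\ell(z)\ge(-z)_+$, it follows that $E(1-y_lF/\rho)_+\le\eta$. This bounds the training error. As $\ell$ is decreasing and 1-Lipschitz, $\ell(\beta z)\le\ell(\beta)+\beta(1-z)_+$. Therefore $C_l(F_l)\le\ell(\beta)+\beta\eta=\psi(\eta)=\varepsilon$. □

For an open label we use a form of the duality between logistic regression and maximum entropy [6].

PROPOSITION 2. *Suppose that $\Phi=\inf_{V\times\mathbb R}G_l$ is finite. There is $u\in[0,1]^N$ with $Eu=\eta$, $\Phi=E\psi(u)$ and $E[uy_lv]=0$ for all $v\in V$, such that*

$$G_l(F,\rho)-\Phi=E\,\mathrm{kl}(u,w_{F,\rho})\quad\text{for all }F\in V,\ \rho\in\mathbb R.\tag{4}$$

*If $V'\supseteq V$ has finite value $\Phi'$ and vector $u'$, then*

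$$E(\sqrt u-\sqrt{u'})^2\le\Phi-\Phi'.\tag{5}$$

PROOF: The function $G_l$ is bounded below and has a Lipschitz gradient, so the gradient tends to zero along a minimizing sequence. Pass to a subsequence on which the weights $w$ converge, and call the limit $u$. The derivative in $\rho$ is $Ew-\eta$, and the derivative in direction $v\in V$ is $-E[wy_lv]$. This gives the two linear conditions on $u$.

For all $z\in\mathbb R$ and $x\in[0,1]$,

$$\ell(z)+xz-\psi(x)=\mathrm{kl}\big(x,1/(1+e^z)\big).$$

Take $x=u$ and $z=y_lF-\rho$, and average. Since $E[uz]=-\eta\rho$, we get $G_l(F,\rho)=E\psi(u)+E\,\mathrm{kl}(u,w_{F,\rho})$. The last term tends to zero along the subsequence, which proves $\Phi=E\psi(u)$ and (4). Finally, apply (4) for $V'$ to the same subsequence, use (1), and take the limit to obtain (5). □

### 4.3 Analysis of Learning Properties

Call the $t$-th execution of step (d) *round $t$*, and let $h^t$ be its model. Let $u_t$ and $\Phi_t$ be given by Proposition 2 for the label of that round and the span of $h^1,\dots,h^{t-1}$. Put $m_t=Eu_t$. Here $m_t=\eta$, but we use only $m_t\ge\eta$, so that the proofs also apply without the offset. We assume throughout that $h^t$ has edge $\lambda$ under the weights of step (d).

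The first lemma shows that a new model makes more progress when it is close to an old one.

LEMMA 1. *Let $g=h^t$, or let $g=h^t-h^s$ for an earlier round $s$ of any label. Put $a=E[u_t|g|]$. Then $a\ge\lambda m_t/2$, and every later round $t'$ with the same label as $t$ satisfies*

$$\Phi_t-\Phi_{t'}\ge\frac{\lambda^2m_t^2}{64a}.$$

PROOF: Let $y$ be the label and $w$ the weights of round $t$. By (4) and (1), $E|w-u_t|\le\sqrt{\tau/2}\le\lambda m_t/4$. Hence

$$|E[u_tyh^t]|\ge\lambda m_t-2E|w-u_t|\ge\gamma,\qquad\text{where }\gamma=\lambda m_t/2.$$

The vector $u_ty$ is orthogonal to all earlier models, so $a\ge|E[u_tyg]|\ge\gamma$. In the same way, $E[u_{t'}yg]=0$.

Put $\Delta=\sqrt{u_{t'}}-\sqrt{u_t}$ and $D=E\Delta^2$. We have $|u_{t'}-u_t|\le2|\Delta|\sqrt{u_t}+\Delta^2$ and $|g|\le2$. By the Cauchy–Schwarz inequality,

$$\gamma\le E\big[|u_{t'}-u_t|\,|g|\big]\le2\sqrt{2aD}+2D.$$

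If $D<\gamma^2/(16a)$, the right side is less than $\gamma/\sqrt2+\gamma/8<\gamma$. Thus $D\ge\gamma^2/(16a)$, and (5) finishes the proof. □

Next we count rounds. Models that are far from all their predecessors are counted once for all labels together, and this is where sharing pays.

LEMMA 2. *Consider $n$ rounds that involve at most $L'$ labels. Suppose that in these rounds $m_t\ge\mu>0$, and $\Phi_t$ lies in an interval of length $b\mu$ with $b\ge1$. Then $n\le65L'b/\lambda^2$.*

*Suppose also that the models come from an $(A,d)$-simple class, and that one vector $\bar u$ with $E\bar u\le U\mu$ satisfies $u_t\le\bar u$ in all these rounds. Then*

$$n\le2\left(\frac{66AL'bU}{\lambda^2}\right)^{\theta}\qquad\text{and}\qquad n\le\left(\frac{2AU}{\lambda}\right)^d.$$

PROOF: Take $g=h^t$ in Lemma 1, so that $a\le m_t$. The value $\Phi_t$ drops by at least $\lambda^2\mu/64$ between rounds of one label. Each label thus has at most $1+64b/\lambda^2$ rounds, which proves the first bound.

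Let $\nu$ be the distribution proportional to $\bar u$, and note that $U\ge1$. For two of the rounds $s<t$, Lemma 1 gives

$$\lambda\mu/2\le E\big[u_t|h^t-h^s|\big]\le U\mu\,E_\nu|h^t-h^s|.\tag{6}$$

So the models have pairwise distances at least $\lambda/(2U)$, which proves the last bound.

Fix $0<\delta\le A$. Call round $t$ *near* if $E_\nu|h^t-h^s|<\delta$ for an earlier round $s$ among the $n$. The other rounds have pairwise distances at least $\delta$, so there are at most $(A/\delta)^d$ of them.

By Lemma 1 and (6), a near round lowers the value of its label by at least $\lambda^2\mu/(64U\delta)$ before the next round of that label. Each label therefore has at most $1+64bU\delta/\lambda^2$ near rounds. If a near round exists, (6) gives $1\le2U\delta/\lambda\le2bU\delta/\lambda^2$. In all cases,

$$n\le(A/\delta)^d+X\delta/A,\qquad X=66AL'bU/\lambda^2\ge1.$$

The choice $\delta=AX^{-1/(d+1)}$ gives $n\le2X^\theta$. □

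We can now state the improved boosting property.

THEOREM 1. *Suppose that each model obtained in step (d) has edge $\lambda$ on its label under the weights of that step. Then Algorithm 1 stops with loss and training error at most $\varepsilon$ on every label. Its number $T$ of base models satisfies*

$$\text{(a)}\quad T\le\frac{65BL}{\lambda^2}.$$

*If the models come from an $(A,d)$-simple class, then also*

$$\text{(b)}\quad T\le2\left(\frac{66AB^2L}{\lambda^2\varepsilon}\right)^{\theta},\qquad \text{(c)}\quad T\le\left(\frac{2AB}{\lambda\varepsilon}\right)^d,\qquad \text{(d)}\quad T\le10BL\left(\frac{264AK^2}{\lambda^2}\right)^{\theta}.$$

*Here $\theta=d/(d+1)$, $B=2\ln(e/\varepsilon)$ and $K=2\log_2(17/\lambda)$.*

PROOF: By Jensen's inequality and (2), $0\le\Phi_t\le\psi(\eta)=\varepsilon\le B\eta$. Apply Lemma 2 to any initial segment of the rounds, with $L'=L$, $\mu=\eta$, $b=B$, $\bar u=1$ and $U=B/\varepsilon$. This proves (a), (b), (c) and termination. Proposition 1 gives the accuracy.

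Bound (d) treats each label separately. Split the rounds of one label into consecutive epochs. An epoch starts at a round $s$ and contains the following rounds $t$ of that label with $\Phi_s-\Phi_t\le m_s/4$. The value drops by more than $\eta/4$ between the starts of two epochs, so there are at most $1+4B\le5B$ epochs.

Fix an epoch with $n$ rounds, and put $\mu=m_s/4$. By (5) and the triangle inequality, $\sqrt{m_t}\ge\sqrt{m_s}-\sqrt\mu$, so $m_t\ge\mu$. Lemma 2 with $L'=b=1$ gives $n\le65/\lambda^2$. Hence $J=\lceil\log_2n\rceil$ satisfies $J+1\le K$.

We construct $\bar u$ by the Rademacher–Menshov argument [11]. Let $v_0,\dots,v_{n-1}$ be the vectors $\sqrt{u_t}$ of the epoch, in order. Put $\Delta_{ij}=v_{(i+1)2^j}-v_{i2^j}$ for $0\le j<J$ and all $i\ge0$ with $(i+1)2^j<n$. By binary expansion of $k$, each $v_k$ is $v_0$ plus at most one $\Delta_{ij}$ for each $j$. Therefore

$$v_k^2\le\bar u:=(J+1)\Big(v_0^2+\sum_{i,j}\Delta_{ij}^2\Big).$$

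For each $j$, (5) telescopes to $\sum_iE\Delta_{ij}^2\le\mu$. So $E\bar u\le(J+1)(4+J)\mu\le4K^2\mu$. Lemma 2 with $U=4K^2$ gives $n\le2(264AK^2/\lambda^2)^\theta$. Summing over epochs and labels proves (d). □

With $\varepsilon=S_0/N$, Theorem 1 reaches the joint loss $S_0L$ of [22]. At any fixed accuracy, bound (b) replaces the quantity $L/\lambda^2$ in (3) by its power $d/(d+1)$. The same gain holds when the refit minimizes the plain logistic loss.

THEOREM 2. *Modify Algorithm 1 as follows. Fix $\rho=0$, so that $G_l=C_l$ and the weights are $1/(1+e^{y_lF})$. Close a label with $F_l=F$ when $C_l(F)\le\varepsilon$. Use $\tau=(\lambda\eta')^2/8$, where $\eta'\in(0,1/2)$ and $\psi(\eta')=\varepsilon/2$. Under the same edge condition, the bounds of Theorem 1 hold with $\varepsilon/2$ in place of $\varepsilon$, multiplied by $4$ in (b) and (c), and by $\log_2(3/\varepsilon)$ in (a) and (d).*

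PROOF: Proposition 2 holds with the same proof, apart from the claim $Eu=\eta$. In every round,

$$\ln2\ge\psi(m_t)\ge\Phi_t>\varepsilon-\tau\ge\varepsilon/2.$$

Thus $m_t\ge\eta'$ and $\sqrt{\tau/2}\le\lambda m_t/4$, so Lemmas 1 and 2 remain valid.

For $j\ge0$, let $\varepsilon_j=2^{j-1}\varepsilon$, and group together the rounds with $\Phi_t\in(\varepsilon_j,2\varepsilon_j]$. At most $\log_2(3/\varepsilon)$ groups are nonempty. In such a group, $\Phi_t$ lies in an interval of length $\varepsilon_j$, and $m_t\ge\eta_j$, where $\eta_j\in(0,1/2)$ and $\psi(\eta_j)=\varepsilon_j$. The counting in Theorem 1 used only these two facts, (5) and Lemma 2. So the group obeys (a)–(d) with $\varepsilon_j$ in place of $\varepsilon$.

Now sum over $j$. Bounds (a) and (d) decrease with $j$. Bounds (b) and (c) decrease geometrically, with ratio at most $2^{-1/2}$. □

### 4.4 Computational Complexity

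Algorithm 1 obtains $T$ base models and solves $T+L$ convex problems, each in at most $T+1$ variables. A prediction evaluates $T$ base models and forms $L$ linear combinations of their outputs. For example, with decision stumps on $M$ features, bound (b) gives $T\le46B\sqrt{ML/\varepsilon}/\lambda$.

A refit costs more than the single Newton step of MSSBoost. Our results concern the number of base models, which is the quantity bounded in [22].

## 5. RELATED WORK AND DISCUSSIONS

For a single label, Telgarsky [19] and Axiotis and Sviridenko [2] proved linear convergence of coordinate descent on the logistic loss with separable data. Freund [8] showed that order $\lambda^{-2}\log(1/\varepsilon)$ models are needed in general.

The closest work on simple classes is by Alon, Gonen, Hazan and Moran [1]. They proved a single-label lower bound $\tilde\Omega(\lambda^{-2d/(d+1)})$ for weighted votes of halfspaces in $\mathbb R^d$, and we use a counting argument of their kind in Section 6.1. They also reduced the number of models by nonlinear aggregation, which is outside the setting of [22]. Da Cunha, Larsen and Zou [7] sharpened their expressivity bounds. Prairie and Tan [16] reduced the number of calls for target classes closed under XOR. Applied label by label, these boosting methods have cost linear in $L$.

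Several methods share models across tasks. ShareBoost [17] combines shared features with full refitting, and its guarantee depends on a shared norm of a reference predictor. Bairaktari et al. [3] assume a simultaneous weak-learning condition. The lifelong learners of [4, 15] add a model when the current ones fail, and their bounds depend on the relatedness of the tasks. Factorized AdaBoost.MH [23] needs an edge on artificial targets that merge several classes. Theorem 1 asks only that each model have an edge on its own label.

The ingredients of our analysis also have earlier sources. Totally corrective boosting is due to Kivinen and Warmuth [12], and our offset objective is a soft-margin objective in the style of [21]. Makovoz [13] used nearby dictionary elements to improve approximation rates. Siegel and Xu [18] showed that the orthogonal greedy algorithm speeds up when new elements are close to the span of old ones, for one target in a Hilbert space. Lemma 1 is a logistic counterpart of their estimate. What we add is that one packing serves all labels, although their example weights differ, and that the resulting rate is optimal.

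## 6. LOWER BOUNDS

We construct two families of datasets on which no ensemble can be much smaller, however it is found. The difficulty is to show that the many models of other labels are of no use to a given label, even though the class is simple.

### 6.1 Logistic Loss

Hyperplanes over finite fields are classical examples of large classes with small VC dimension. We work over the integers modulo a power of two, where many hyperplanes fit inside one thin slab.

THEOREM 3. *Let $d,L\ge1$ be integers, and let $\lambda,\varepsilon\le1/12$. There are a dataset with $L$ labels and a binary class of VC dimension at most $d$ with two properties. For every label and all weights, some model has edge $\lambda$. Every ensemble with $\frac1L\sum_lC_l(F_l)\le\varepsilon$ has size*

$$T\ge\frac1{3200}\min\left\{L(6\lambda)^{-2\theta},\ \left(\frac L{864\lambda^2\varepsilon}\right)^{\theta},\ (144\lambda\varepsilon)^{-d}\right\}.$$

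PROOF: Let $p\ge1$, $s\ge4$ and $1\le r\le s^{d-1}$ be powers of two, to be chosen at the end. Put $q=ps$ and $R=\mathbb Z/q\mathbb Z$. The examples are all $(x,z)\in R^{d-1}\times R$. For $(a,c)\in R^{d-1}\times R$, let $g_{a,c}$ be the indicator of the hyperplane $z=a\cdot x+c$. The base models are $h_{a,c}=1-2g_{a,c}$.

*VC dimension.* Suppose that $d+1$ examples $(x_j,z_j)$ are shattered. Lift the vectors $(x_j,1)$ to $\mathbb Z^d$. They satisfy an integer relation $\sum_jn_j(x_j,1)=0$ in which some coefficient $n_{j_0}$ is odd. Some hyperplane contains all these examples, so $\sum_jn_jz_j=0$ in $R$. Then $\sum_jn_j(z_j-a\cdot x_j-c)=0$ for every $(a,c)$. Since $n_{j_0}$ is invertible, a hyperplane that contains the other $d$ examples also contains example $j_0$. This is a contradiction.

*Cells.* Let $P=pR$, a subgroup of order $s$, and choose a subgroup $W\subseteq P^{d-1}$ of order $r$. The cosets of $W\times P$ divide the models into $q^d/(rs)$ *cells*. We construct one label per cell. The substitution $z\mapsto z+a_0\cdot x+c_0$ permutes the examples and translates the parameters $(a,c)$. It therefore suffices to treat the cell $W\times P$.

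The hyperplanes of this cell lie in the slab $S=\{(x,z):z\in P\}$, which holds a fraction $1/p$ of the examples. Put $\omega=q/2\in P$ and

$$W^\perp=\{v\in R^{d-1}:a\cdot v=0\text{ for all }a\in W\}.$$

By duality of finite abelian groups, $W^\perp$ has index $r$ and $(W^\perp)^\perp=W$. We also use the fact that every nonzero subgroup of $R$ contains $\omega$.

Call a function $f$ on $S$ *odd* if $f(x+v,z)=f(x,z)$ for all $v\in W^\perp$ and $f(x,z+\omega)=-f(x,z)$. The translations in $W^\perp\times\{0,\omega\}$ have $D=rs/2$ orbits on $S$, all of equal size. So the odd functions form a space of dimension $D$. Every function $F$ gives an odd function

$$(QF)(x,z)=\frac1{2|W^\perp|}\sum_{v\in W^\perp}\big[F(x+v,z)-F(x+v,z+\omega)\big].$$

*Models outside the cell are annihilated by $Q$.* Clearly $Q1=0$. If $a\in W$ and $c\notin P$, then $g_{a,c}$ vanishes on $S$. If $a\notin W$, the subgroup $a\cdot W^\perp$ is nonzero, so $a\cdot v_0=\omega$ for some $v_0\in W^\perp$. Then $g_{a,c}(x+v,z+\omega)=g_{a,c}(x+v+v_0,z)$, and the sum defining $Qg_{a,c}$ cancels.

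*Models inside the cell give an orthogonal basis.* For $(a,c)\in W\times P$ we have $Qh_{a,c}=-\varphi_{a,c}$, where $\varphi_{a,c}=g_{a,c}-g_{a,c+\omega}$. Keep one $c$ from each pair $\{c,c+\omega\}$. This gives $D$ odd functions, each with mean square $2/s$ on $S$.

Those with the same $a$ have disjoint supports. For $a\ne a'$, the inner product of $g_{a,c}$ and $g_{a',c'}$ counts the solutions of $(a-a')\cdot x=c'-c$. The image of $x\mapsto(a-a')\cdot x$ contains $\omega$, so this count is unchanged when $c'$ is replaced by $c'+\omega$. Hence the $D$ functions are an orthogonal basis of the odd functions.

*A hard label.* Record an odd function by its values at one point of each orbit, and let $j=\lfloor D/100\rfloor$. There are $\binom Dj\le2^{0.081D}$ choices of $j$ basis functions. By Sauer's lemma, the span of each choice has at most $\sum_{i\le j}\binom Di\le2^{0.081D}$ sign patterns. At most $2^{0.812D}$ sign vectors lie within Hamming distance $D/4$ of a given pattern. The product of these three numbers is below $2^D$.

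So there is an odd $f:S\to\{-1,1\}$ such that, for every combination $F'$ of at most $j$ basis functions, $fF'\le0$ on more than a quarter of $S$. Define the label $y$ to be $f$ on $S$ and $1$ elsewhere.

Suppose that $F$ uses at most $rs/200$ models of the cell and any number of other models. Then $QF$ is a combination of at most $j$ basis functions. Moreover, $f\cdot QF$ is the average of $fF$ over each orbit. Writing $E_S$ for the average on $S$, Jensen's inequality gives

$$E\ell(yF)\ge\frac1pE_S\,\ell(f\cdot QF)\ge\frac{\ln2}{4p}>\frac1{6p}.\tag{7}$$

*Weak learnability.* Let $\|F\|$ be the least $\ell_1$ norm of the coefficients in an expansion of $F$ in base models. We have $\|\varphi_{a,c}\|\le1$. The squared coefficients of $f$ in the orthogonal basis sum to $s/2$. So $f$, extended by zero, satisfies $\|f\|\le\sqrt{Ds/2}=s\sqrt r/2$.

From $\sum_{c\in R}h_{0,c}=q-2$ we get $\|1\|\le2$, and thus $\|g_{0,c}\|\le3/2$. Since $y=f+1-\sum_{c\in P}g_{0,c}$,

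$$\|y\|\le s\sqrt r/2+2+3s/2\le3s\sqrt r.$$

For any weights $w$, we have $Ew=E[wy\cdot y]\le\|y\|\max_h|E[wyh]|$. So some model has edge $1/(3s\sqrt r)$.

*Counting cells.* Take $n=\min\{L,q^d/(rs)\}$ cells. Form $L$ labels from their labels, using each at most $\lceil L/n\rceil\le2L/n$ times. If the average loss is at most $1/(12p)$, then at least $L/2$ labels have loss at most $1/(6p)$. They belong to at least $n/4$ cells. By (7), each of these cells supplies more than $rs/200$ models. Therefore

$$T\ge\min\{Lrs,\,q^d\}/800.\tag{8}$$

*Parameters.* Let $p$ and $\Gamma$ be the largest powers of two with $p\le1/(12\varepsilon)$ and $\Gamma\le1/(3\lambda)$. Then $\Gamma\ge4$. Put

$$\kappa=\max\left\{\Gamma^{2/(d+1)},\ (L\Gamma^2/p^d)^{1/(d+1)}\right\}.$$

Let $s'$ be the least power of two that is at least $\max\{\kappa,4\}$. Set $s=\min\{s',\Gamma\}$ and $r=(\Gamma/s)^2$. Since $s\ge\Gamma^{2/(d+1)}$, we have $r\le s^{d-1}$. The edge is at least $1/(3\Gamma)\ge\lambda$. Since $s\le4\kappa$,

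$$Lrs=L\Gamma^2/s\ge\tfrac14\min\left\{L\Gamma^{2\theta},\,(pL\Gamma^2)^\theta\right\}.$$

If $s\ge\kappa$, then $q^d\ge Lrs$. Otherwise $s=\Gamma$ and $q^d=(p\Gamma)^d$. Substituting $p>1/(24\varepsilon)$ and $\Gamma>1/(6\lambda)$ in (8) proves the theorem. □

Theorems 1 and 3 establish the table in Section 1. For fixed $d$ and fixed $\varepsilon\le1/12$, the worst-case ensemble size is

$$\Theta\left(\min\left\{(L/\lambda^2)^{d/(d+1)},\ \lambda^{-d}\right\}\right).\tag{9}$$

Letting $d\to\infty$ in Theorem 3 with $\varepsilon<1/12$ gives $\Omega(L/\lambda^2)$. Thus some restriction on the base models is necessary for a worst-case bound sublinear in $L$.

### 6.2 Training Error

The last proof uses the convexity of the loss. A random dataset shows that the rate (9) is also optimal for the training error over simple classes. Nearly independent voters were used for lower bounds in [8], and random set systems with polynomially many traces appear in [5].

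We use two standard results.

- **Uniform convergence [20].** For events of VC dimension $v$ and any fixed tolerance, a sample of size $O(v)$ estimates all their probabilities within that tolerance, with probability at least $3/4$.
- **Packing lemma** ([10]; [14, Lemma 5.14]). Suppose that a set system has at most $Cm^d$ traces on every $m$ points, where $d>1$. Then under any distribution, a subfamily with pairwise symmetric differences of measure at least $\delta\in(0,1]$ has $O_{C,d}(\delta^{-d})$ members.

THEOREM 4. *For each integer $d\ge2$ there are $A\ge2$ and $c>0$ with the following property. For all $L\ge1$ and $\lambda\le1/12$, there are a dataset with $L$ labels and an $(A,d)$-simple class that contains a model of edge $\lambda$ for every label and all weights. Every ensemble with average training error at most $1/320$ on this dataset has size at least $c\min\{(L/\lambda^2)^\theta,\lambda^{-d}\}$.*

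PROOF: Put

$$\Gamma=\lfloor1/(4\lambda)\rfloor,\quad s=\min\{\Gamma,\lceil(L\Gamma^2)^{1/(d+1)}\rceil\},\quad k=\lfloor\Gamma^2/s\rfloor,\quad n=\min\{L,\lfloor s^d/k\rfloor\}.$$

Then $2\le s\le k\le s^d$, and

$$s^d\ge nk\ge\tfrac12\min\{Lk,s^d\}\ge\tfrac18\min\{(L\Gamma^2)^\theta,\Gamma^d\}.\tag{10}$$

*One block.* Let $\xi_1,\dots,\xi_k$ be independent. Each takes the values $1$ and $-1$ with probability $1/(2s)$ each, and is $0$ otherwise. Put $Z=\sum_j\xi_j$ and $\sigma^2=k/s\ge1$.

Fix a set $J$ of at most $k/32$ indices, and write $Z=Z_J+Z'$, where $Z_J=\sum_{j\in J}\xi_j$. The variance $v$ of $Z'$ is at least $\sigma^2/2$, and its fourth moment is at most $v+3v^2\le5v^2$. By the Paley–Zygmund inequality and symmetry, each of the events $Z'\ge\sigma/2$ and $Z'\le-\sigma/2$ has probability at least $1/40$. By Chebyshev's inequality, $|Z_J|\le\sigma/4$ with probability at least $1/2$.

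A *block* is the vector $\xi$ conditioned on $|Z|\ge\sigma/4$, and its label is $\mathrm{sign}(Z)$. Taking $J=\emptyset$ shows that the conditioning event has probability at least $1/20$. Consider any predictor that sees only the coordinates in $J$ and independent information. Before conditioning, the probability that it errs and $|Z|\ge\sigma/4$ is at least $1/80$. Its error on a block is therefore at least $1/80$.

*The dataset.* An example consists of $n$ independent blocks, and the base models are its $nk$ coordinates. On every example, a block's label times the sum of its $k$ models is at least $\sigma/4$. So under all weights, one of these models has edge $\sigma/(4k)=1/(4\sqrt{ks})\ge\lambda$.

The error events of all linear classifiers for all $n$ labels have VC dimension $O(nk)$. Draw $N=C_0nk$ examples, where $C_0$ is a large absolute constant. With probability at least $3/4$, all training errors are within $1/160$ of the true errors. In that case, a linear classifier that uses at most $k/32$ models of a block has training error at least $1/160$ on that block's label.

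Spread the $L$ labels evenly over the $n$ blocks. If the average training error is at most $1/320$, at least half of the labels have error below $1/160$. They belong to at least $n/4$ blocks, so $T\ge nk/128$. By (10), this is the claimed bound.

*Simplicity.* Any $j$ specified entries of the data matrix are all nonzero with probability at most $(20/s)^j$. Fix $m\le s$ examples, and call a model *heavy* if it is nonzero on more than $d$ of them. Let $t=C_1m^d$, where $C_1\ge2e\cdot20^{d+1}$ is an integer. The probability of at least $t$ heavy models is at most

$$\binom{nk}{t}\left(\frac{20m}s\right)^{(d+1)t}\le\left(\frac m{2s}\right)^{C_1m^2}\le(2s)^{-C_1m}.$$

The last step uses $m\ln(2s/m)\ge\ln(2s)$ for $1\le m\le s$, which follows from concavity. There are at most $(C_0s^d)^m$ choices of the examples. If $C_1$ is large enough in terms of $d$, the total failure probability over all $m\le s$ is at most $1/4$.

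Choose a dataset on which neither this event nor the failure of uniform convergence occurs. The models have at most $C_1m^d+(2m+1)^d$ restrictions to any $m\le s$ examples. For $m>s$, they have at most $nk\le m^d$ restrictions. Represent $h$ by the set $\{(i,b):b=\pm1,\ h(x_i)=b\}$, where $x_i$ is the $i$-th example. These sets have $O_d(m^d)$ traces on any $m$ points. If $i$ is drawn from $\nu$ and $b$ is uniform, the symmetric difference of the sets for $h$ and $h'$ has measure $E_\nu|h-h'|/2$. The packing lemma shows that the class is $(A,d)$-simple, with $A$ depending only on $d$. □

## 7. CONCLUSION

We have shown that model-shared boosting with refitted weights needs a number of base models that is sublinear in the number of labels. This holds for every base class of finite VC dimension, whether or not the labels are related. For the logistic loss, the bounds are optimal in the number of labels, the edge and the accuracy together, up to logarithmic factors. At small fixed accuracy they are optimal up to a constant. Three questions remain open: the exact logarithmic factors, the optimal dependence on a vanishing training error, and whether the same saving is possible without refitting.

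## 8. REFERENCES

[1] N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *TheoretiCS*, 2, 2023.

[2] K. Axiotis and M. Sviridenko. Gradient descent converges linearly for logistic regression on separable data. In *ICML*, 2023.

[3] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. Multitask learning via shared features: Algorithms and hardness. In *COLT*, 2023.

[4] M.-F. Balcan, A. Blum, and S. Vempala. Efficient representations for lifelong learning and autoencoding. In *COLT*, 2015.

[5] B. Bukh and X. Goaoc. Shatter functions with polynomial growth rates. *SIAM J. Discrete Math.*, 33(2), 2019.

[6] M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48:253–285, 2002.

[7] A. da Cunha, K. G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.

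[8] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[9] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1):119–139, 1997.

[10] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69(2):217–232, 1995.

[11] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.

[12] J. Kivinen and M. K. Warmuth. Boosting as entropy projection. In *COLT*, 1999.

[13] Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 85(1):98–109, 1996.

[14] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[15] A. Pentina and R. Urner. Lifelong learning with weighted majority votes. In *NIPS*, 2016.

[16] A. Prairie and L.-Y. Tan. Boosting with list-decodable codes. arXiv:2607.05791, 2026.

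[17] S. Shalev-Shwartz, Y. Wexler, and A. Shashua. ShareBoost: Efficient multiclass learning with feature sharing. In *NIPS*, 2011.

[18] J. W. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inf. Theory*, 68(5), 2022.

[19] M. Telgarsky. A primal-dual convergence analysis of boosting. *JMLR*, 13:561–606, 2012.

[20] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2):264–280, 1971.

[21] M. K. Warmuth, K. A. Glocer, and S. V. N. Vishwanathan. Entropy regularized LPBoost. In *ALT*, 2008.

[22] R. Yan, J. Tešić, and J. R. Smith. Model-shared subspace boosting for multi-label classification. In *KDD*, 2007.

[23] X. Zou and J. Xu. Factorized AdaBoost.MH achieves the same convergence rate as AdaBoost.MH. arXiv:2608.01091, 2026.
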